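\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\K{\mathcal K}
\def\W{\mathcal W}
\def\T{\mathcal T}
\def\X{\mathbf X}
\def\Y{\mathbf Y}
\def\1{\mathbf 1}
\def\DPP{\mathrm{DPP}}
\def\TV{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Stability and uniform Brillinger mixing of determinantal point processes, with statistical applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The law of a determinantal point process is proved to depend continuously on its kernel in the uniform norm, with a modulus that involves neither the window, nor the dimension, nor the decay of the kernel. Two stationary processes with intensity $\rho$ and kernels $C$, $C'$ can be coupled so as to differ by at most $4(\rho\|C-C'\|_\infty)^{1/2}$ points per unit volume. It follows that every stationary determinantal point process becomes Brillinger mixing, with universal constants, once a small proportion of its points is changed. It also follows that the law of such a process with a H\"older kernel can be estimated from one realization in a window $D$, without any mixing assumption. When the spectral density stays away from one, the minimax rate is $|D|^{-1/4}$ up to logarithms, in every dimension.
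\end{abstract}

\section{Introduction}

A determinantal point process (DPP) is a random configuration whose joint intensities are determinants built from a single kernel. These processes go back to \cite{Mac}. They are standard models for regular patterns in spatial statistics \cite{LMR} and for diverse subsets in machine learning \cite{KT}. In spatial statistics there is usually only one realization, so inference rests on mixing. Biscio and Lavancier \cite{BL} proposed to use Brillinger mixing, and deduced central limit theorems for the empirical intensity, the empirical pair correlation function and its integrated squared error. Heinrich \cite{Hei} gave explicit cumulant bounds for integrable kernels, and the $\alpha$-mixing coefficients were bounded in \cite{PDL}. These bounds depend on the tail of the kernel, and their applications concern summary statistics or finitely many parameters. They leave open whether DPPs with similar summaries are similar as processes, and whether the process can be learned when no model is assumed.

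We address these questions through a stability theorem. Two point processes are compared by the number of points per unit volume that must be added or deleted to turn one into the other, which is the analogue of Ornstein's distance. The known bounds on this distance are spectral. Lyons and Steif \cite{LS} bounded it on $\Z^d$ by the $L^1$ distance between the Fourier transforms of the kernels, and versions in trace norm or in terms of eigenvalues appear in \cite{LT,DM}. Theorem~\ref{thm:stab} shows that the \emph{uniform} distance between the kernels is enough. This is a much weaker requirement: the kernels may be far apart in operator norm, in trace norm per unit volume and in $L^2$. In other words, the small values of a kernel have little effect on the process, however many of them there are.

A first consequence concerns mixing. For each $\varepsilon>0$, changing a proportion $\varepsilon$ of the points turns any stationary DPP into a Brillinger mixing one whose cumulant bounds depend on $\varepsilon$ only (Theorem~\ref{thm:reg}).

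Section~\ref{sec:stat} contains the statistical consequences. For nonnegative kernels, the integrated squared difference of the pair correlation functions controls the distance between the processes. For general H\"older kernels, the law of the process in a window $D$ can be estimated from one realization in $D$, at a polynomial rate, with no assumption on the decay of the kernel. If the spectral density is bounded away from one, we determine the minimax rate up to logarithms. Earlier nonparametric results for DPPs \cite{Bar13,Bar26,FB} use many independent realizations on a fixed space.

Two exponents are left undetermined when the spectrum may reach one. The best H\"older exponent in the stability bound for matrices lies between $1/2$ and $2/3$, and the minimax exponent lies between $1/6$ and $1/4$. We also make no claim that our estimator can be computed efficiently.

Section~\ref{sec:prelim} fixes the notation. The stability and mixing theorems are proved in Section~\ref{sec:main}, and the applications are stated in Section~\ref{sec:stat}. The upper and lower bounds on the risk are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:app} is an appendix on discretization.

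\section{Preliminaries}\label{sec:prelim}

\subsection{Determinantal point processes}

The facts in this subsection can be found in \cite{HKPV,KT,LMR}. Let $K$ be a Hermitian $N\times N$ matrix with $0\le K\le I$. A random subset $\X$ of $\{1,\dots,N\}$ follows $\DPP(K)$ if $\P(A\subset\X)=\det K_A$ for all $A$, where $K_A$ is the principal submatrix indexed by $A$. Let $I_A$ be the diagonal projection on the coordinates in $A$. The probability that $\X=A$ is
\begin{equation}\label{eq:prob}
P_K(A)=(-1)^{N-|A|}\det(K-I_{A^c})=\frac{\det L_A}{\det(I+L)},
\end{equation}
where the second expression requires $K<I$ and $L=K(I-K)^{-1}$. We write $\E_K$ for the expectation under $P_K$.

On $\R^d$, let $\F(C)(t)=\int C(x)e^{2i\pi x\cdot t}dx$. We work under the condition used in \cite{BL}.

\medskip
\noindent\textbf{Condition $\K(\rho)$.} The function $C\in L^2(\R^d)$ is real, even and continuous, $C(0)=\rho$, and the spectral density $\F(C)$ takes its values in $[0,1]$.
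\medskip

Under $\K(\rho)$ there is a unique point process $\DPP(C)$ with joint intensities $\det(C(x_i-x_j))_{i,j\le k}$. It is stationary with intensity $\rho$, and its pair correlation function is $g=1-C^2/\rho^2$. Moreover $\int\F(C)=\rho$, $|C|\le\rho$ and $\|C\|_2^2\le\rho$. In both settings, retaining each point independently with probability $q$ multiplies the kernel by $q$.

\subsection{Brillinger mixing and the transport distance}

A stationary point process is Brillinger mixing when all its reduced factorial cumulant measures $\gamma^{red}_{[k]}$, $k\ge2$, have finite total variation. For $\DPP(C)$, the $k$-th factorial cumulant density is, up to sign, the sum of the $(k-1)!$ cyclic products of $C$. By Young's inequality, as in \cite{Hei},
\begin{equation}\label{eq:brill}
\bigl|\gamma^{red}_{[k]}\bigr|(\R^{d(k-1)})\le(k-1)!\,|C|^{*k}(0)\le\rho\,(k-1)!\,\|C\|_1^{k-2}.
\end{equation}
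We use only this bound.\footnote{The argument given in the arXiv version of \cite{BL} for non-integrable kernels takes one of the two Jordan parts of $\gamma^{red}_{[k]}$ to be finite, which is not automatic. Nothing here depends on it.}

A measurable real function on finite configurations is called \emph{Lipschitz} if adding one point changes it by at most $1$.

\begin{definition}
For two laws $P,P'$ of point processes with finite mean size, let
\[
\W(P,P')=\inf\E|\X\triangle\X'|=\sup_{F\ \mathrm{Lipschitz}}\Bigl(\int F\,dP-\int F\,dP'\Bigr),
\]
where the infimum is over couplings of $P$ and $P'$. For a compact set $W\subset\R^d$ with volume $|W|>0$, we denote by $d_W$ the distance $\W$ between the restrictions to $W$, divided by $|W|$.
\end{definition}

The equality is the Kantorovich duality, see \cite{DST}. A kernel written as an argument of $\W$ or $d_W$ stands for the corresponding DPP. We shall need the following concentration inequality.

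\begin{proposition}[{\cite[Section 3]{PP}}]\label{prop:PP}
Let $\X$ be a DPP with a Hermitian kernel and $\E|\X|\le\nu<\infty$. If $F$ is Lipschitz, then for all $t>0$,
\[
\P\bigl(|F(\X)-\E F(\X)|\ge t\bigr)\le5\exp\Bigl(-\frac{t^2}{16(t+2\nu)}\Bigr).
\]
\end{proposition}

Finally, for a function $H$ on $\R^d$ we set
\[
\|H\|_{(\rho)}=\inf_{s\ge0}\Bigl\{s+\rho\int(|H|-s)_+\Bigr\}=\inf_{H=H_1+H_2}\bigl\{\|H_1\|_\infty+\rho\|H_2\|_1\bigr\}.
\]
This norm is weaker than every $L^p$ norm:
\begin{equation}\label{eq:norm}
\|H\|_{(\rho)}\le\rho^{1/p}\|H\|_p,\qquad1\le p\le\infty.
\end{equation}
For $1<p<\infty$ this follows from $(y-s)_+\le(p-1)^{p-1}p^{-p}s^{1-p}y^p$ with $s=(1-1/p)\rho^{1/p}\|H\|_p$.

\section{Main results}\label{sec:main}

\subsection{Stability in the uniform norm}

We begin on $\{1,\dots,N\}$. By \eqref{eq:prob}, $\E_KF$ is a polynomial in the $N^2$ entries of $K$, and we denote by $G_{ij}$ its partial derivative with respect to $K_{ij}$. The key fact is that, for Lipschitz $F$, the sum of the $N^2$ numbers $|G_{ij}|$ is only of order $N$.

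For $i\in A$, let $\nabla_if(A)=f(A)-f(A\setminus\{i\})$. Let $\T_qf(A)=\E f(\{j\in A:\xi_j=1\})$, where the $\xi_j$ are independent Bernoulli variables with parameter $q$. For $0<q<1$, the variables $\chi_j=(\xi_j-q)/\sqrt{q(1-q)}$ and their products are orthonormal. With $f$ evaluated at the thinned set,
\[
\nabla_j\T_qf(A)=\sqrt{\tfrac q{1-q}}\;\E[f\chi_j],\qquad
\nabla_i\nabla_j\T_qf(A)=\tfrac q{1-q}\;\E[f\chi_i\chi_j]\quad(i\ne j).
\]
Hence, if $|f|\le1$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{j\in A}\bigl(\nabla_j\T_qf(A)\bigr)^2\le\frac q{1-q},\qquad
\sum_{i\ne j\in A}\bigl(\nabla_i\nabla_j\T_qf(A)\bigr)^2\le\frac{2q^2}{(1-q)^2}.
\end{equation}

\begin{lemma}\label{lem:grad}
Let $0<K<I$.
\begin{enumerate}
\item[(a)] Let $\|K\|<q\le1$, $\Y\sim\DPP(K/q)$ and $L=K(qI-K)^{-1}$. For any $F$ and $i\ne j$,
\begin{equation}\label{eq:grad}
G_{ij}=\frac1q\,\E\Bigl[\1_{\{i,j\in\Y\}}\,(L_\Y^{-1})_{ji}\,\nabla_i\nabla_j\T_qF(\Y)\Bigr].
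\end{equation}
\item[(b)] If $F$ is Lipschitz and $K\le(1-\eta)I$ with $\eta>0$, then
\[
|G_{ii}|\le1,\qquad|G_{ij}|\le2\sqrt{K_{ii}K_{jj}}\quad(i\ne j),\qquad\sum_{i\ne j}|G_{ij}|\le\frac{2N}\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\E_KF=\E_{K/q}\T_qF$ as polynomials in $K$, so it suffices to treat $q=1$. By \eqref{eq:prob}, $\partial P_K(A)/\partial K_{ij}$ is $(-1)^{N-|A|}$ times the $(i,j)$ cofactor of $K-I_{A^c}$. This cofactor involves neither the entry $(i,i)$ nor the entry $(j,j)$. So the derivative only changes sign when $i$ or $j$ is removed from $A$. Grouping the sets by four, we get
\[
G_{ij}=\sum_{A\ni i,j}P_K(A)\,\bigl((K-I_{A^c})^{-1}\bigr)_{ji}\,\nabla_i\nabla_jF(A).
\]
Since $K-I_{A^c}=I_A-(I+L)^{-1}$, its inverse is $(LI_A-I_{A^c})^{-1}(I+L)$. In the decomposition $A\cup A^c$, the matrix $LI_A-I_{A^c}$ is block triangular, and the first block row of its inverse is $(L_A^{-1},0)$. The $A\times A$ block of $(K-I_{A^c})^{-1}$ is therefore $I+L_A^{-1}$, which proves \eqref{eq:grad}.

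(b) The derivative $\partial P_K(A)/\partial K_{ii}$ equals $\pm\P(\X\setminus\{i\}=A\setminus\{i\})$, with the plus sign exactly when $i\in A$. Thus $G_{ii}=\E_K[F(\X\cup\{i\})-F(\X\setminus\{i\})]$ lies in $[-1,1]$.

For the second bound, take $q=1$ in \eqref{eq:grad}. Cramer's rule and \eqref{eq:prob} give
\begin{equation}\label{eq:cramer}
P_K(A)\,(L_A^{-1})_{ii}=P_K(A\setminus\{i\}).
\end{equation}
As $L_A^{-1}$ is positive definite and $|\nabla_i\nabla_jF|\le2$, it follows that
\[
|G_{ij}|\le2\sum_{A\ni i,j}\sqrt{P_K(A\setminus\{i\})P_K(A\setminus\{j\})}\le2\sqrt{K_{jj}K_{ii}}.
\]

For the third bound, take $q=1-\eta/2$ and let $\Y$ and $L$ be as in (a), so that $\|L\|\le2/\eta$. We have $\nabla_i\T_qF(A)=q\,\T_qf_i(A\setminus\{i\})$, where $f_i(B)=F(B\cup\{i\})-F(B)$ is bounded by $1$. By \eqref{eq:grad}, \eqref{eq:bessel} and the Cauchy--Schwarz inequality in $j$,
\begin{equation}\label{eq:step1}
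\sum_{i\ne j}|G_{ij}|\le\sqrt{\frac2\eta}\;\E\sum_{i\in\Y}\Bigl(\sum_{j\in\Y\setminus\{i\}}|(L_\Y^{-1})_{ji}|^2\Bigr)^{1/2}.
\end{equation}
For $i\notin B$, define the vector $\beta_i(B)=L_B^{-1}(L_{ji})_{j\in B}$. If $A=B\cup\{i\}$, block inversion gives $(L_A^{-1})_{ji}=-(L_A^{-1})_{ii}\,\beta_i(B)_j$ for $j\in B$. By \eqref{eq:cramer}, applied to $K/q$, the expectation in \eqref{eq:step1} equals $\E\sum_{i\notin\Y}|\beta_i(\Y)|$, where $|\cdot|$ is the Euclidean norm. Since $L^2\le\|L\|L$,
\[
\sum_{i\notin B}|\beta_i(B)|^2\le\tr\bigl(L_B^{-1}(L^2)_BL_B^{-1}\bigr)\le\|L\|\tr L_B^{-1}.
\]
Using \eqref{eq:cramer} once more, $\E\tr L_\Y^{-1}=\sum_i\P(i\notin\Y)\le N$. Hence
\[
\E\sum_{i\notin\Y}|\beta_i(\Y)|\le\Bigl(N\,\E\sum_{i\notin\Y}|\beta_i(\Y)|^2\Bigr)^{1/2}\le N\sqrt{2/\eta},
\]
and \eqref{eq:step1} gives the result.
\end{proof}

Identities such as the one for $\E\tr L_\Y^{-1}$ are familiar from volume sampling \cite{AB}.

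\begin{proposition}\label{prop:finite}
Let $0\le K,K'\le I$ be Hermitian $N\times N$ matrices and $H=K'-K$. Then
\begin{equation}\label{eq:finite}
\W(K,K')\le4N\max_{i,j}|H_{ij}|^{1/2}.
\end{equation}
If moreover $K,K'\le(1-\eta)I$ with $0<\eta<1$, and their diagonal entries are at most $r$, then for every $s\ge0$,
\begin{equation}\label{eq:finitegap}
\W(K,K')\le\sum_i|H_{ii}|+\frac{2Ns}\eta+2r\sum_{i\ne j}(|H_{ij}|-s)_+.
\end{equation}
\end{proposition}

\begin{proof}
For \eqref{eq:finitegap}, we may assume by continuity that $K,K'>0$. Integrate $\frac d{dt}\E_{K+tH}F=\sum_{i,j}H_{ij}G_{ij}$ over $[0,1]$, and use Lemma~\ref{lem:grad}(b) together with $|H_{ij}|\le s+(|H_{ij}|-s)_+$.

For \eqref{eq:finite}, let $\delta=\max|H_{ij}|$, which we may assume to lie in $(0,1)$. Thinning with retention probability $1-\eta$ moves each law by at most $\eta N$. By \eqref{eq:finitegap},
\[
\W(K,K')\le2\eta N+(1-\eta)(1+2/\eta)N\delta\le2\eta N+2N\delta/\eta,
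\]
and we take $\eta=\sqrt\delta$.
\end{proof}

The exponent $1/2$ in \eqref{eq:finite} cannot be replaced by any exponent larger than $2/3$. Indeed, let $U$ be the normalized Sylvester--Hadamard matrix, which is symmetric and orthogonal with entries $\pm N^{-1/2}$. Take $K=(I+U)/2$ and $K'=K-U/N$, so that $\max|H_{ij}|=N^{-3/2}$. The number of points is constant under $K$. Under $K'$ it is a sum of independent Bernoulli variables with parameters $1/N$ or $1-1/N$, and it differs from that constant with probability at least $(1-1/N)^{N-1}$. Hence $\W(K,K')\ge1/e$.

The bound \eqref{eq:finitegap} is unchanged in form when sites are subdivided, so it passes to the continuum.

\begin{theorem}\label{thm:stab}
Let $C$ and $C'$ satisfy $\K(\rho_1)$ and $\K(\rho_2)$, with $\rho_1,\rho_2\le\rho$. Let $W\subset\R^d$ be compact with $|W|>0$, and put $H=(C-C')\1_{W-W}$. Then
\begin{equation}\label{eq:stab}
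d_W(C,C')\le|\rho_1-\rho_2|+4\sqrt{\rho\,\|H\|_{(\rho)}}.
\end{equation}
If $\F(C)$ and $\F(C')$ are at most $1-\eta$ with $0<\eta<1$, then
\begin{equation}\label{eq:stabgap}
d_W(C,C')\le|\rho_1-\rho_2|+\frac2\eta\,\|H\|_{(\rho)}.
\end{equation}
In both bounds, $\|H\|_{(\rho)}\le\|H\|_\infty\le\|C-C'\|_\infty$.
\end{theorem}

\begin{proof}
We first prove \eqref{eq:stabgap}. Let $Q_1,\dots,Q_N$ be the cubes of a grid with cell volume $v$ that meet $W$, so that $Nv\to|W|$ as $v\to0$. Put $K_{ij}=v^{-1}\int_{Q_i\times Q_j}C(x-y)\,dx\,dy$, and define $K'$ from $C'$ in the same way. These matrices are compressions of the convolution operators, so they lie between $0$ and $(1-\eta)I$. Their diagonal entries are at most $v\rho$.

Apply \eqref{eq:finitegap} with $r=v\rho$ and with $vs$ in place of $s$, and let $v\to0$. By the uniform continuity of the kernels and the results of Section~\ref{sec:app},
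\[
|W|\,d_W(C,C')\le|W|\,|\rho_1-\rho_2|+\frac{2|W|s}\eta+2\rho\iint_{W^2}(|H(x-y)|-s)_+\,dx\,dy.
\]
The double integral is at most $|W|\int(|H|-s)_+$, and minimizing over $s$ gives \eqref{eq:stabgap}.

In the general case, thinning both processes yields $d_W(C,C')\le|\rho_1-\rho_2|+2\eta\rho+2\|H\|_{(\rho)}/\eta$ for all $\eta\in(0,1)$. The same bound is trivial for $\eta\ge1$. Minimizing over $\eta$ gives \eqref{eq:stab}.
\end{proof}

To compare with the spectral bounds, let $\Gamma(x)=\kappa e^{-\pi|x|^2}$ with $\kappa\le1/2$, and define $\Gamma_\lambda$ by
\begin{equation}\label{eq:chirp}
\F(\Gamma_\lambda)(t)=\kappa e^{-\pi|t|^2}\bigl(1+\cos(\pi\lambda|t|^2)\bigr).
\end{equation}
As $\lambda\to\infty$, $\|\F(\Gamma_\lambda)-\F(\Gamma)\|_1$ tends to $2\kappa/\pi$. But $\|\Gamma_\lambda-\Gamma\|_\infty\le\kappa\lambda^{-d/2}$, so $d_W(\Gamma_\lambda,\Gamma)\to0$ uniformly in $W$.

\subsection{Uniform Brillinger mixing}

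A fixed kernel can be approximated by integrable ones by tapering. The content of the next theorem is that the resulting mixing constants need not depend on the kernel or on the dimension.

\begin{theorem}\label{thm:reg}
There is an absolute constant $c$ with the following property. Let $0<\varepsilon<1$ and $\Lambda=\exp(c\,\varepsilon^{-4}\log(2/\varepsilon))$. For every $d$, every $\rho>0$ and every $C$ satisfying $\K(\rho)$, there is a kernel $C'$ satisfying $\K(\rho)$ such that
\[
\sup_Wd_W(C,C')\le\varepsilon\rho\qquad\text{and}\qquad\|C'\|_1\le\Lambda.
\]
In particular, the cumulant measures of $\DPP(C')$ satisfy $|\gamma^{red}_{[k]}|(\R^{d(k-1)})\le\rho\,(k-1)!\,\Lambda^{k-2}$ for all $k\ge2$.
\end{theorem}

The proof combines Theorem~\ref{thm:stab} with duality and polynomial approximation, a method taken from the dense model theorem of additive combinatorics \cite{Gow,RTTV}.

\begin{proof}
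Replacing $C$ by $\rho^{-1}C(\rho^{-1/d}\,\cdot)$, we may assume $\rho=1$. Let $\delta=(\varepsilon/12)^2$. Choose an integer $m\ge2$ of order $\delta^{-2}\log(1/\delta)$ such that $\zeta=e^{-m\delta^2/8}$ satisfies $m\zeta\le\delta^2$. Let $\mathcal B$ be the convex set of real, even, continuous functions $B$ with $0\le\F(B)\le1$ and $\|B\|_1\le4^m$. We claim that
\begin{equation}\label{eq:claim}
\inf_{B\in\mathcal B}\bigl\{\|C-B\|_{(1)}+(B(0)-1)_+\bigr\}\le3\delta.
\end{equation}

The map $(H,y)\mapsto\|H\|_{(1)}+y_+$ is sublinear on pairs consisting of a real even $H\in L^2$ and a number $y$. By the Hahn--Banach theorem, it dominates a linear form that has the same infimum on the convex set $\{(C-B,B(0)-1):B\in\mathcal B\}$. By \eqref{eq:norm}, this form is $\int hH+\mu y$, where $0\le\mu\le1$ and $h$ is even with $\|h\|_1\le1$ and $\|h\|_\infty\le1$. The real function $u=\F(h)$ satisfies $|u|\le1$ and $\int u^2\le1$. By Plancherel's theorem, the infimum in \eqref{eq:claim} equals
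\begin{equation}\label{eq:dual}
\inf_{B\in\mathcal B}\int(u-\mu)\bigl(\F(C)-\F(B)\bigr).
\end{equation}

For $y\in[-1,1]$, let $b(y)$ be the probability that the average of $m$ independent signs with mean $y$ is at least $\mu+\delta/2$. Put $p(y)=b(y)(1-(1-y^2)^m)$. This polynomial is divisible by $y^2$ and maps $[-1,1]$ into $[0,1]$. The absolute values of the coefficients of each factor sum to at most $2^m$. Writing $p(y)=\sum_{k\ge2}p_ky^k$, we see that $B=\sum_kp_kh^{*k}$ belongs to $\mathcal B$ and that $\F(B)=p(u)$. Hoeffding's inequality gives
\[
p(y)\le\zeta my^2\le\delta^2y^2\quad(y\le\mu),\qquad1-p(y)\le2\zeta\le\delta^2\quad(y\ge\mu+\delta).
\]
For this $B$, the integrand in \eqref{eq:dual} is at most $2\delta^2u^2$ where $u\le\mu$, at most $\delta\F(C)$ where $\mu<u<\mu+\delta$, and at most $\delta^2u\le\delta u^2$ where $u\ge\mu+\delta$. The integral is therefore at most $3\delta$, which proves \eqref{eq:claim}.

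Choose $B\in\mathcal B$ with $\|C-B\|_{(1)}\le4\delta$ and $B(0)\le1+4\delta$. Set
\[
C'(x)=\frac{B(x)}{1+4\delta}+\Bigl(1-\frac{B(0)}{1+4\delta}\Bigr)e^{-|x/\alpha|^2},
\]
with $\alpha$ so small that the second term has $L^1$ norm at most $\delta$. Then $C'(0)=1$, $0\le\F(C')\le(1+4\delta)^{-1}+\delta\le1$ and $\|C'\|_1\le4^m+1$. Since $|B|\le B(0)$, we also have $\|C-C'\|_{(1)}\le9\delta$. By \eqref{eq:stab}, $d_W(C,C')\le12\sqrt\delta=\varepsilon$. The last assertion is \eqref{eq:brill}.
\end{proof}

This result cannot be reached by approximating the spectral density in $L^1$. In the example \eqref{eq:chirp}, $\int C'(\Gamma_\lambda-\Gamma)\to0$ uniformly over $\|C'\|_1\le\Lambda$, whereas $\int\Gamma_\lambda(\Gamma_\lambda-\Gamma)\to\|\Gamma\|_2^2/2$. So, for large $\lambda$, $\F(\Gamma_\lambda)$ stays at an $L^1$ distance from all such $\F(C')$ that is bounded below independently of $\Lambda$.

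\section{Statistical applications}\label{sec:stat}

\subsection{The integrated squared error of the pair correlation function}

The goodness-of-fit statistic studied in \cite{BL} is an $L^2$ distance between pair correlation functions. The next result shows that such a distance, taken over all lags, controls the whole process. Its first part covers the Gaussian, Whittle--Mat\'ern and Cauchy families.

\begin{corollary}\label{cor:ise}
Let $C,C'\ge0$ satisfy $\K(\rho)$, with pair correlation functions $g,g'$. Then
\[
\sup_Wd_W(C,C')\le4\rho\Bigl(\rho\int_{\R^d}(g-g')^2\Bigr)^{1/8}.
\]
The same bound holds with $g'=1$ between any $\DPP(C)$ satisfying $\K(\rho)$, whatever the sign of $C$, and the Poisson process with intensity $\rho$.
\end{corollary}

\begin{proof}
We have $(C-C')^2\le|C^2-C'^2|=\rho^2|g-g'|$, and we apply \eqref{eq:stab} and \eqref{eq:norm} with $p=4$. For the second assertion, take $C'(x)=\rho e^{-|x/\alpha|^2}$ and let $\alpha\to0$. Then $\|C-C'\|_4^4\to\rho^4\int(1-g)^2$, and $\DPP(C')$ converges on $W$ to the Poisson process by Lemma~\ref{lem:conv}.
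\end{proof}

For instance, if $\F(C)$ is the indicator of $[-1/2,1/2]^d$, then the usual repulsion index $\rho\int(1-g)$ takes its maximal value $1$. Yet the process is within $4(2/3)^{d/8}$ of the Poisson process, in every window.

\subsection{Estimation of the law from one realization}

Fix $\rho>0$, $A>0$ and $0<a<1$. For $0\le\eta<1$, let $\mathcal C_\eta$ be the class of kernels that satisfy $\K(\rho')$ for some $0<\rho'\le\rho$, together with
\[
\F(C)\le1-\eta\qquad\text{and}\qquad C(0)-C(x)\le A|x|^a\quad(x\in\R^d).
\]
The last condition is local. No rate of decay is imposed on $C$, and no regularity on $\F(C)$. The class $\mathcal C_0$ allows projection kernels, such as that of the most repulsive DPP considered in \cite{BL}.

We observe one realization of $\DPP(C)$ in $D_n=[0,n]^d$, and we want to estimate the law of the process in $D_n$. The minimax risk is
\[
R_n(\eta)=\inf_{\widehat P}\ \sup_{C\in\mathcal C_\eta}\E\,d_{D_n}(\widehat P,C),
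\]
where the infimum is over all estimators of this law.

\begin{theorem}\label{thm:minimax}
Let $0<\eta<1$ and $V=|D_n|$. There are positive constants $c_1,c_2$, depending only on $d,\rho,A,a,\eta$, such that for all large $n$,
\[
c_1V^{-1/4}(\log V)^{-2}\le R_n(\eta)\le c_2V^{-1/4}(\log V)^{1/2}.
\]
Moreover $R_n(0)\le c_2V^{-1/6}(\log V)^{1/3}$. The upper bounds are attained by estimators of the form $\DPP(\widehat C)$, with $\widehat C$ in the class considered.
\end{theorem}

Thus a single observed pattern suffices to simulate new patterns of the same size that are correct up to a vanishing proportion of points. In contrast, the spectral density itself cannot be estimated uniformly in $L^1$. For small $\kappa$ the kernels \eqref{eq:chirp} belong to $\mathcal C_\eta$, and by Lemma~\ref{lem:conv} they cannot be distinguished from $\Gamma$ in $D_n$ as $\lambda\to\infty$.

The same argument applies to the finite DPPs of machine learning, with no structure on the kernel.

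\begin{corollary}\label{cor:finite}
There is an absolute constant $c$ with the following property. Let $0<\varepsilon<1$. From $T\ge c\,\varepsilon^{-6}\log(2N/\varepsilon)$ independent samples of an arbitrary Hermitian $\DPP(K)$ on $N$ items, one can construct $\widehat K$ with $\E\,\W(\widehat K,K)\le\varepsilon N$.
\end{corollary}

The model has about $N^2$ parameters, and the bound of \cite{Bar26} for the stronger Hellinger loss uses about $N^2$ samples. Here the number of samples is logarithmic in $N$.

\section{Proof of the upper bounds}\label{sec:upper}

In this section and the next, $c$ denotes a positive constant that does not depend on $n$ and may change from line to line. We use two lemmas. The first is an instance of Maurey's sampling argument \cite{Pis}, and the second adapts the minimum distance estimator of Yatracos \cite{Yat}.

\begin{lemma}\label{lem:cover}
Let $n\ge2$ and $V^{-1}\le\delta\le1$. There are $C_1,\dots,C_M\in\mathcal C_\eta$, with $\log M\le c\,\delta^{-2}(\log V)^2$, such that every $C\in\mathcal C_\eta$ is within $\delta$ of some $C_k$, uniformly on $[-n,n]^d$.
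\end{lemma}

\begin{proof}
We have $C(x)=C(0)\E\cos(2\pi\xi\cdot x)$, where $\xi$ has density $\F(C)/C(0)$. This gives $|C(x)-C(y)|^2\le2\rho A|x-y|^a$. Choose $h\ge V^{-c}$ such that every $C\in\mathcal C_\eta$ varies by at most $\delta/10$ on cubes of side $h$. The grid $h\Z^d\cap[-n,n]^d$ has at most $V^c$ points. By Hoeffding's inequality and a union bound, there are $m=\lceil c\,\delta^{-2}\log V\rceil$ frequencies $\xi_j$ such that, on this grid,
\[
\Bigl|C(x)-\frac{C(0)}m\sum_{j=1}^m\cos(2\pi\xi_j\cdot x)\Bigr|\le\frac\delta{10}.
\]
The values on the grid do not change if each $\xi_j$ is reduced modulo $h^{-1}\Z^d$. They change by at most $\delta/10$ if $C(0)$ and the $\xi_j$ are then rounded to a precision $V^{-c}$. There are at most $V^{cm}$ rounded lists, and two kernels with the same list are within $\delta$ of each other on $[-n,n]^d$. We keep one kernel for each list that occurs.
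\end{proof}

\begin{lemma}\label{lem:select}
Let $P_1,\dots,P_M$ be laws with finite mean size, where $M\ge2$. Given $T$ independent samples of a Hermitian DPP with law $P$ and mean size at most $\nu$, one can select an index $\hat k$ such that, with an absolute constant $c$,
\[
\E\,\W(P_{\hat k},P)\le3\min_k\W(P_k,P)+c\sqrt{\frac{\nu\log M}T}+c\,\frac{\log M}T.
\]
\end{lemma}

\begin{proof}
For each pair $(j,l)$, fix a Lipschitz function $F_{jl}$ with $\int F_{jl}\,d(P_j-P_l)\ge\W(P_j,P_l)-1/T$, and let $\bar F_{jl}$ be its sample mean. Let $\hat k$ minimize $\max_{j,l}|\bar F_{jl}-\int F_{jl}\,dP_k|$ over $k$. Put $\Delta=\max_{j,l}|\bar F_{jl}-\int F_{jl}\,dP|$.

For any $k$, the criterion at $k$, and hence at $\hat k$, is at most $\Delta+\W(P_k,P)$. It follows that $\W(P_{\hat k},P_k)\le2\Delta+2\W(P_k,P)+1/T$. The disjoint union of the samples is a DPP with mean size at most $T\nu$, and $T\bar F_{jl}$ is a Lipschitz function of it. Proposition~\ref{prop:PP} and a union bound give $T\,\E\Delta\le c\sqrt{T\nu\log M}+c\log M$.
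\end{proof}

To prove the upper bounds in Theorem~\ref{thm:minimax}, apply Lemma~\ref{lem:select} with $T=1$ and $\nu=\rho V$ to the kernels of Lemma~\ref{lem:cover}. Put $y=\log V/(\delta\sqrt V)$. By Theorem~\ref{thm:stab}, the risk is at most $c(\delta+y+y^2)$ if $\eta>0$, and at most $c(\sqrt\delta+y+y^2)$ if $\eta=0$. We take $\delta=V^{-1/4}(\log V)^{1/2}$ in the first case and $\delta=V^{-1/3}(\log V)^{2/3}$ in the second.

For Corollary~\ref{cor:finite}, note that $\sum_{i,j}|K_{ij}|^2\le N$, so at most $N\delta^{-2}$ entries exceed $\delta$ in modulus. Recording their positions and their values to precision $\delta$, we obtain $M$ kernels, with $\log M\le cN\delta^{-2}\log(2N/\delta)$, such that every $K$ is within $2\delta$ of one of them entrywise. The corollary follows from \eqref{eq:finite} and Lemma~\ref{lem:select}, with $\nu=N$ and $\delta$ a small multiple of $\varepsilon^2$.

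\section{Proof of the lower bound}\label{sec:lower}

We place about $\sqrt V$ small bumps in the tail of a fixed kernel and apply Assouad's method \cite{Ass}. Let $\phi_r$ be the indicator of the ball $B(0,r)$, normalized in $L^2$, and let
\[
C_0=\kappa\int_0^1\phi_r*\phi_r\;ar^{a-1}dr.
\]
This kernel is continuous, nonnegative and supported in $\{|x|\le2\}$, with $\F(C_0)\ge0$ and $C_0(0)=\kappa$. Since $1-\phi_r*\phi_r(x)\le\min(1,c|x|/r)$ and $a<1$, we have $\kappa-C_0(x)\le c\kappa|x|^a$, where $c$ depends only on $a$ and $d$.

Let $m=\lceil\sqrt V\rceil$, and let $Z$ be a set of $m$ points of $5\Z^d\cap[1,n/4]^d$. Define $\tau>0$ by $\tau^{-2}=512(2d+1)\,m\log V$. For $\theta\in[-1,1]^Z$, put
\[
C_\theta=C_0+\tau\sum_{z\in Z}\theta_zH_z,\qquad H_z=C_0(\cdot-z)+C_0(\cdot+z).
\]
All these translates of $C_0$ have disjoint supports. We have $\F(C_\theta)=\F(C_0)(1+\omega_\theta)$, where $\omega_\theta(t)=2\tau\sum_z\theta_z\cos(2\pi z\cdot t)$. Let
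\[
\Theta=\{\theta:\|\omega_\theta\|_\infty\le1/2\},\qquad\Theta_0=\{\theta:\|\omega_\theta\|_\infty\le1/4\}.
\]
For $\theta\in\Theta$ we have $C_\theta(0)=\kappa$ and
\begin{equation}\label{eq:compare}
\tfrac12\F(C_0)\le\F(C_\theta)\le\tfrac32\F(C_0),\qquad\text{hence}\qquad\kappa-C_\theta(x)\le c\kappa|x|^a.
\end{equation}
We fix $\kappa$ so small that $C_\theta\in\mathcal C_\eta$ for all $\theta\in\Theta$, and that $5^d\kappa<1/3$.

For large $n$, changing one coordinate of a point of $\Theta_0$ gives a point of $\Theta$. If $\theta$ is uniform on $[-1,1]^Z$, Hoeffding's inequality gives $\P(|\omega_\theta(t)|>1/8)\le2V^{-2d-1}$ for each $t$. The function $\omega_\theta$ is $\Z^d$-periodic with gradient at most $cV^2$. A union bound over $cV^{2d}$ points therefore shows that $\P(\theta\notin\Theta_0)\to0$.

Let $P_\theta$ be the law of $\DPP(C_\theta)$ in $D_n$. We need two lemmas, which are proved at the end of the section.

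\begin{lemma}\label{lem:sep}
For $\theta,\theta'\in\Theta$, let $b_z=\theta_z^2-\theta_z'^2$. Then
\[
\tau^2|b|\le c\log V\;d_{D_n}(C_\theta,C_{\theta'})+c/V.
\]
\end{lemma}

\begin{lemma}\label{lem:info}
Let $\theta$ be uniform on $[-1,1]^Z$, and let $\theta^z$ be obtained by resampling its coordinate $z$. With $\TV$ the total variation distance,
\[
\sum_{z\in Z}\E\bigl[\1_{\{\theta\in\Theta_0\}}\TV(P_\theta,P_{\theta^z})^2\bigr]\le c\,\tau^2V.
\]
\end{lemma}

Let $\widehat P$ be any estimator. By Theorem~\ref{thm:stab}, $\Theta$ has a finite subset that is $1/V$-dense for $d_{D_n}$. Let $\hat\theta$ be the element of this subset whose law is closest to $\widehat P$. Then, for all $\theta\in\Theta$,
\begin{equation}\label{eq:proj}
d_{D_n}(C_{\hat\theta},C_\theta)\le2d_{D_n}(\widehat P,C_\theta)+1/V.
\end{equation}
Put $\ell_z(\theta)=\int(\hat\theta_z^2-\theta_z^2)^2dP_\theta$ for $\theta\in\Theta$, and $\ell_z(\theta)=0$ otherwise. For $\theta,\theta'\in\Theta$,
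\[
\ell_z(\theta)+\ell_z(\theta')\ge\tfrac12(\theta_z^2-\theta_z'^2)^2\bigl(1-\TV(P_\theta,P_{\theta'})\bigr).
\]
Take $\theta$ uniform and $\theta'=\theta^z$. The factor $(\theta_z^2-\theta_z'^2)^2$ is at most $1$ and has mean $8/45$. By Lemma~\ref{lem:info} and the Cauchy--Schwarz inequality,
\[
\frac4m\sum_z\E\,\ell_z(\theta)\ge\frac8{45}-\P(\theta\notin\Theta_0)-\sqrt{c\,\tau^2V/m}.
\]
Since $\tau^2V/m\le1/\log V$, the vector $b=(\hat\theta_z^2-\theta_z^2)_z$ satisfies $\E[\1_{\{\theta\in\Theta\}}|b|^2]\ge m/30$ for large $n$. As $|b|\le\sqrt m$, we get $\E[\1_{\{\theta\in\Theta\}}|b|]\ge\sqrt m/30$. Lemma~\ref{lem:sep} and \eqref{eq:proj} now give
\[
\tau^2\sqrt m\le c\log V\,\bigl(R_n(\eta)+1/V\bigr).
\]
The left side is of order $V^{-1/4}/\log V$, which proves the lower bound.

\subsection{Proof of Lemma~\ref{lem:sep}}

Assume $b\ne0$. Let $w(x)=(1-|x|/2)_+$ and
\[
\psi=\frac1{|b|}\sum_zb_z\bigl(w(\cdot-z)+w(\cdot+z)\bigr).
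\]
This function is even and $1$-Lipschitz on $\R^d$, with $\psi(0)=0$, $|\psi|\le1$ and $\|\psi\|_2\le c$. For a configuration $\X\subset D_n$, let $\bar\X$ be its counting measure minus $\kappa$ times Lebesgue measure on $D_n$. Define
\[
Q(\X)=\iint\psi(x-y)\,\bar\X(dx)\bar\X(dy),\qquad S(\X)=\sup_{x\in D_n}|\psi*\bar\X(x)|.
\]
Under $P_\theta$, the mean of $Q$ is $-\iint_{D_n^2}\psi(x-y)C_\theta(x-y)^2dx\,dy$. On the support of $w(\cdot\mp z)$ we have $C_\theta^2=\tau^2\theta_z^2C_0(\cdot\mp z)^2$, and $|D_n\cap(D_n+u)|\ge2^{-d}V$ for $u$ in this support. Hence any coupling $(\X,\X')$ of $P_\theta$ and $P_{\theta'}$ satisfies
\begin{equation}\label{eq:Qdiff}
V\tau^2|b|\le c\,\E\bigl[Q(\X')-Q(\X)\bigr]\le c\,\E\bigl[(S(\X)+S(\X'))\,|\X\triangle\X'|\bigr].
\end{equation}
The second inequality holds because $Q(\X')-Q(\X)=\int\psi*(\bar\X+\bar\X')\,d(\bar\X'-\bar\X)$.

It remains to bound $S$. Let $\mathbf K$ be the integral operator of $C_\theta$ on $D_n$. For a bounded real function $f$,
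\[
\E\exp\sum_{x\in\X}f(x)=\det\bigl(I+\mathbf K^{1/2}(e^f-1)\mathbf K^{1/2}\bigr)\le\exp\Bigl(\kappa\int_{D_n}(e^f-1)\Bigr).
\]
Thus $\E e^{|\psi*\bar\X(x)|}\le c$ for every $x$, and $\E e^{|\X|/V}\le c$. The function $\psi*\bar\X$ has Lipschitz constant at most $|\X|+\kappa V$. Using a $1/V$-net of $D_n$ with $cV^{d+1}$ points and the Cauchy--Schwarz inequality, we obtain $\E e^{S/2}\le cV^{(d+1)/2}$.

With $s=(d+5)\log V$, it follows that $\E(S-s)_+^2\le cV^{-2}$, for $\X$ as well as for $\X'$. Since $\E|\X\triangle\X'|^2\le cV^2$, the last expectation in \eqref{eq:Qdiff} is at most $2s\,\E|\X\triangle\X'|+c$. Taking the infimum over couplings proves the lemma.

\subsection{Proof of Lemma~\ref{lem:info}}

Let $1/h$ be a positive integer, $v=h^d$, and let $x_1,\dots,x_N$ be the points of $h\Z^d\cap[0,n)^d$. Put $K^\theta=(vC_\theta(x_i-x_j))_{i,j}$. By Section~\ref{sec:app} and dominated convergence, it suffices to prove the lemma for the laws $\DPP(K^\theta)$, with a constant independent of $h$.

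For a set $Y$ of indices and $i\in Y$, let $r_i$ be the minimum of $1$ and the distances $|x_i-x_j|$, $j\in Y\setminus\{i\}$. If $r<r_i/2$, the support of $\phi_r(\cdot-x_i)$ is disjoint from those of the other $\phi_r(\cdot-x_j)$. The definition of $C_0$ therefore gives
\begin{equation}\label{eq:diag}
K^0_Y\ge v\kappa\,\mathrm{diag}\bigl((r_i/2)^a\bigr)_{i\in Y}.
\end{equation}
In particular $K^0>0$. Bounding the row sums gives $\|K^0\|\le5^d\kappa<1/3$. By \eqref{eq:compare}, $K^0\le2K^\theta\le3K^0<I$ for $\theta\in\Theta$.

We may thus apply \eqref{eq:grad} with $q=1/2$, so that $\Y\sim\DPP(2K^\theta)$ and $L\ge2K^\theta\ge K^0$. Note that $H_z(0)=0$. For $|F|\le1$, the second bound in \eqref{eq:bessel} and the Cauchy--Schwarz inequality give
\[
\Bigl|\frac\partial{\partial\theta_z}\E_{K^\theta}F\Bigr|^2\le\tau^2J_z(\theta),\qquad
J_z(\theta)=8v^2\,\E\sum_{i\ne j\in\Y}H_z(x_i-x_j)^2\,|(L_\Y^{-1})_{ij}|^2.
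\]
Integrating along the coordinate $z$ and averaging over $\theta$, we get
\begin{equation}\label{eq:TVJ}
\E\bigl[\1_{\{\theta\in\Theta_0\}}\TV(P_{K^\theta},P_{K^{\theta^z}})^2\bigr]\le4\tau^2\,\E\bigl[\1_{\{\theta\in\Theta\}}J_z(\theta)\bigr].
\end{equation}

Now $\sum_zH_z^2\le\kappa^2$. By \eqref{eq:diag} and the monotonicity of eigenvalues,
\[
\sum_zJ_z(\theta)\le8v^2\kappa^2\,\E\tr L_\Y^{-2}\le c\,\E\sum_{i\in\Y}r_i^{-2a}.
\]
By \eqref{eq:compare}, $\P(i,j\in\Y)=4v^2(\kappa^2-C_\theta(x_i-x_j)^2)\le cv^2|x_i-x_j|^a$. Since $a<1\le d$,
\[
\E\sum_{i\in\Y}r_i^{-2a}\le2\kappa V+cv^2\sum_{0<|x_i-x_j|<1}|x_i-x_j|^{-a}\le cV.
\]
Summing \eqref{eq:TVJ} over $z$ completes the proof.

\section{Appendix}\label{sec:app}

We justify here the passage from matrices to continuous kernels.

\begin{lemma}\label{lem:conv}
Let $\X_l$ and $\X$ be point processes on a bounded set $W$ whose joint intensities of order $k$ are bounded by $c^k$, for a common constant $c$. If the joint intensities of $\X_l$ converge almost everywhere to those of $\X$, then the laws converge in total variation and for $\W$.
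\end{lemma}

\begin{proof}
Let $F$ be measurable with $|F(\mathbf x)|\le1+|\mathbf x|$, and put $\check F(\mathbf x)=\sum_{\mathbf y\subset\mathbf x}(-1)^{|\mathbf x\setminus\mathbf y|}F(\mathbf y)$. Then $F(\mathbf x)=\sum_{\mathbf y\subset\mathbf x}\check F(\mathbf y)$, and $|\check F|\le2^k(1+k)$ on sets of size $k$. With $\rho^{(k)}$ the joint intensities of $\X$,
\[
\E F(\X)=\sum_{k\ge0}\frac1{k!}\int_{W^k}\check F\,\rho^{(k)},
\]
and the same formula holds for $\X_l$. By dominated convergence, $\E F(\X_l)\to\E F(\X)$ uniformly over such $F$. These functions include the indicators and the Lipschitz functions that vanish on the empty configuration.
\end{proof}

Let $Q_1,\dots,Q_N$ be disjoint cubes of volume $v$ covering $W$. Draw a set of indices from $\DPP(K)$, place an independent uniform point in each selected cube, and keep the points that fall in $W$. This operation increases neither $\W$ nor the total variation distance. The joint intensities of the resulting process are the determinants of the step kernel equal to $K_{ij}/v$ on $Q_i\times Q_j$. For the matrices used in Sections~\ref{sec:main} and~\ref{sec:lower}, this step kernel converges uniformly to the continuous kernel as $v\to0$. By Hadamard's inequality the determinants are bounded by $\rho^k$, so Lemma~\ref{lem:conv} applies.

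\begin{thebibliography}{99}\small

\bibitem{Ass} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296 (1983).

\bibitem{AB} H.~Avron and C.~Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34 (2013).

\bibitem{Bar13} Y.~Baraud. Estimation of the density of a determinantal process. \emph{Confluentes Math.} 5 (2013).

\bibitem{Bar26} Y.~Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426 (2026).

\bibitem{BL} C.~A.~N. Biscio and F.~Lavancier. Brillinger mixing of determinantal point processes and statistical applications. \emph{Electron. J. Stat.} 10 (2016); arXiv:1507.06506.

\bibitem{DM} L.~Decreusefond and G.~Moroz. Optimal transport between determinantal point processes and application to fast simulation. \emph{Mod. Stoch. Theory Appl.} 8 (2021).

\bibitem{DST} L.~Decreusefond, M.~Schulte and C.~Th\"ale. Functional Poisson approximation in Kantorovich--Rubinstein distance with applications to U-statistics and stochastic geometry. \emph{Ann. Probab.} 44 (2016).

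\bibitem{FB} M.~Fanuel and R.~Bardenet. Nonparametric estimation of continuous DPPs with kernel methods. arXiv:2106.14210 (2021).

\bibitem{Gow} W.~T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bull. Lond. Math. Soc.} 42 (2010).

\bibitem{Hei} L.~Heinrich. On the strong Brillinger-mixing property of $\alpha$-determinantal point processes and some applications. \emph{Appl. Math.} 61 (2016).

\bibitem{HKPV} J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. American Mathematical Society, 2009.

\bibitem{KT} A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.} 5 (2012).

\bibitem{LMR} F.~Lavancier, J.~M{\o}ller and E.~Rubak. Determinantal point process models and statistical inference. \emph{J. R. Stat. Soc. Ser. B} 77 (2015).

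\bibitem{LS} R.~Lyons and J.~E. Steif. Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. \emph{Duke Math. J.} 120 (2003).

\bibitem{LT} R.~Lyons and A.~Thom. Invariant coupling of determinantal measures on sofic groups. \emph{Ergodic Theory Dynam. Systems} 36 (2016).

\bibitem{Mac} O.~Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.} 7 (1975).

\bibitem{PP} R.~Pemantle and Y.~Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.} 23 (2014).

\bibitem{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, \'Ecole Polytechnique (1980--1981).

\bibitem{PDL} A.~Poinas, B.~Delyon and F.~Lavancier. Mixing properties and central limit theorem for associated point processes. \emph{Bernoulli} 25 (2019).

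\bibitem{RTTV} O.~Reingold, L.~Trevisan, M.~Tulsiani and S.~Vadhan. Dense subsets of pseudorandom sets. \emph{Proc. 49th IEEE Symposium on Foundations of Computer Science} (2008).

\bibitem{Yat} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13 (1985).

\end{thebibliography}

\end{document}
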